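# A Capped Information Gradient Matches Bayes-Optimal Ranking and Selection within a Constant Budget Factor

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In Bayesian ranking and selection, the optimal sampling policy solves an intractable dynamic program, and one-step look-ahead rules are used in its place. We show that one such rule is nearly optimal at every finite budget. The rule scores each alternative by the smaller of two numbers: the information its next sample carries about the identity of the best alternative, and its probability of being the best. For every independent normal prior, all known sampling variances, and any number $J$ of alternatives, this rule with $CN/\varepsilon^2$ samples comes within $\varepsilon$ of the largest probability of correct selection attainable with $N$ samples. Here $C$ is an absolute constant. The guarantee holds simultaneously for every bounded loss concerning the identity of the best alternative, and it has a multiplicative version for small error probabilities. We also determine the budget factor needed by the uncapped information gradient of Delshad and Khademi. For small fixed $\varepsilon$, its worst case has exact order $1+\bar\rho\log J$, where $\bar\rho$ is the largest fraction of a prior variance that one sample removes.

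**KEYWORDS**

Ranking and Selection; Information Gradient; Finite Budget; Approximation Guarantee; Entropy.

## 1. Introduction

### 1.1. Ranking and Selection

In ranking and selection (R&S), a decision maker (DM) spends $N$ noisy samples on $J$ alternatives and then names the one she believes has the largest mean. Given a prior, a dynamic program defines the best way to spend the samples. That program can rarely be solved, so a basic question is how much a simple policy loses against it at the budget actually available.

Most guarantees address other questions. One line of work fixes the problem and lets $N\to\infty$ (Russo 2016, Komiyama et al. 2021, Qin and You 2023). Another lets $J\to\infty$ with a fixed gap below the best mean, and shows that a budget linear in $J$ suffices (Hong et al. 2022, Li et al. 2023). In the fixed-confidence setting, Aronow et al. (2026) determine, up to constants, the optimal sample size for unit-variance arms averaged over relabelings. None of these results compares a policy, at a given budget, with an optimal policy that exploits unequal priors and unequal noise.

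One comparison is trivial. Equal allocation with $JN$ samples can simulate any policy with $N$ samples. Our aim is to replace the factor $J$ by a constant, at the price of a small loss in accuracy.

### 1.2. Motivation behind a Finite-Budget Analysis of Information Maximization

Delshad and Khademi (2020) proposed the information gradient (IG) policy, which takes the sample that is most informative about the identity of the best alternative. Their premise is that collecting this information leads to good decisions. They proved that IG is consistent, and their experiments led them to recommend it for noisy problems with small budgets. Consistency does not cover that regime.

The usual analysis of greedy policies is not available either, because it requires diminishing returns. Let $J^*$ be the best alternative, and let $y,y'$ be samples from two different alternatives. Under independent beliefs $y$ and $y'$ are independent, so
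$$I(J^*;y'\mid y)\ge I(J^*;y').$$
Samples from different alternatives are therefore complements. One might fear that a long adaptive plan could reveal a great deal even when every single sample looks useless.

This paper makes four contributions.

1. We prove that one-step information limits what any adaptive plan can achieve (Proposition 3.1).
2. We introduce the capped information gradient (CIG), and prove that it matches the Bayes-optimal policy within a budget factor that does not depend on $J$, the prior, the noise, or $N$ (Theorem 3.4).
3. We prove the same for IG with an extra factor $1+\bar\rho\log J$, which is bounded when the noise is large (Theorem 3.5).
4. We show that IG needs this extra factor (Theorem 4.1).

### 1.3. Background on Guarantees for Greedy Policies

IG is the finite-alternative form of entropy search (Villemonteix et al. 2009, Hennig and Schuler 2012). General guarantees for greedy information gathering assume adaptive submodularity (Golovin and Krause 2011), or tests that are conditionally independent given the target (Chen et al. 2015). Both assumptions fail in R&S.

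The closest finite-budget comparisons with the Bayes-optimal policy concern the expected value of the selected alternative. Frazier et al. (2008) bound the suboptimality of the knowledge gradient by a quantity that grows with the budget. Guha and Munagala (2007) and Goel et al. (2009) obtain a constant fraction of the optimal value when rewards are nonnegative. A constant fraction of the value does not control the probability of correct selection (PCS). We know of no earlier PCS guarantee that holds for all independent normal priors with a budget factor independent of $J$.

Several ingredients come from earlier work. Proposition 3.1 adapts the hybrid argument of O'Donnell et al. (2005) from decision trees to repeated noisy measurements. It uses the half-line case of a Gaussian noise inequality of Ledoux (1994). Bounding information from below by the spread of conditional means follows Russo and Van Roy (2016). The competing policy in Theorem 4.1 screens with sequential tests in the manner of Wald (1947).

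**Paper organization.** Section 2 sets up the model. Section 3 defines CIG and states the guarantees. Section 4 gives the lower bound for IG, and Section 5 discusses the scope of the results. All proofs appear in the Supplementary Material after the references.

## 2. Problem Formulation

There are $J\ge2$ alternatives with independent means $\theta_j\sim\mathcal N(\mu_j^0,v_j^0)$, where $v_j^0>0$. A sample from alternative $j$ equals $\theta_j$ plus independent $\mathcal N(0,\sigma_j^2)$ noise, with $\sigma_j>0$ known. Let $J^*=\arg\max_j\theta_j$.

At epoch $n$ the DM chooses an alternative $a^n$, possibly at random, and observes $y^{n+1}$. Given the history $\mathcal F^n$, the means are again independent, with $\theta_j\sim\mathcal N(\mu_j^n,v_j^n)$. We call this posterior the *state*, write $\mathbb P^n$ and $\mathbb E^n$ for probability and expectation under it, and omit $n$ when discussing a generic state.

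Logarithms are natural. The standard normal density and distribution function are $\phi$ and $\Phi$. The letter $C$ denotes an absolute constant whose value may change between occurrences.

At a given state, define
$$p_j=\mathbb P(J^*=j),\qquad q=1-\max_jp_j,\qquad \rho_j=\frac{v_j}{v_j+\sigma_j^2},\qquad g_j=I(J^*;y_j),$$
where $y_j$ is a new sample from $j$. One sample removes the fraction $\rho_j$ of the variance $v_j$. Each sample from $j$ increases $1/\rho_j$ by one. Put $\bar\rho=\max_j\rho_j^0<1$.

A *loss* is a function $L(d,j)\in[0,1]$, where $d$ ranges over a finite set of terminal decisions and $j$ is the value of $J^*$. The DM takes the Bayes decision. The risk of a policy $\pi$ after $n$ samples, and the optimal risk, are
$$R^\pi(n)=\mathbb E^\pi\Big[\min_d\sum_jp_j^nL(d,j)\Big],\qquad R^*(N)=\inf_\pi R^\pi(N).$$
For example, $d$ may be a shortlist of prescribed size, with a loss of one if it misses $J^*$.

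For the zero-one loss we write $\mathrm{PICS}^\pi(n)$ and $\mathrm{PICS}^*(N)$, where $\mathrm{PICS}=1-\mathrm{PCS}$. The Bayes decision then selects the largest $p_j^n$, whereas Delshad and Khademi select the largest posterior mean.

Likewise, $H^\pi(n)$ is the expected entropy of $p^n$, and $H^*(N)=\inf_\pi H^\pi(N)$. Thus $-H^*(N)$ is the optimal value of their dynamic program.

Our analysis uses an explicit lower estimate of $g_j$. Let
$$Z_j=\frac{\theta_j-\mu_j}{\sqrt{v_j}},\qquad z_j=\frac{\max_{i\ne j}\theta_i-\mu_j}{\sqrt{v_j}}.$$
These two variables are independent, and $J^*=j$ exactly when $Z_j>z_j$. Hence $p_j=\mathbb E\Phi(-z_j)$. Define
$$A_j=\mathbb E[Z_j\mathbf 1\{J^*=j\}]=\mathbb E\phi(z_j),\qquad G_j=p_j(1-p_j),$$
$$h_j=\min\Big\{\frac{\rho_jA_j^2}{2G_j},\,G_j\Big\},\qquad h=\max_jh_j\le\frac14. \tag{1}$$

**Proposition 2.1.** *At every state and for every $j$,*
$$\frac{\rho_jA_j^2}{2G_j}\le g_j\le\rho_j\,p_j\log\frac e{p_j}.$$
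*In particular, $h_j\le\min\{g_j,p_j\}$.*

## 3. Solution Proposal and IG Analysis

### 3.1. Capped Information Gradient

IG chooses $a^n\in\arg\max_jg_j^n$. The capped information gradient chooses
$$a^n\in\arg\max_j\ \min\{g_j^n,\,p_j^n\}. \tag{2}$$
Ties are broken arbitrarily. Neither policy has a tuning parameter, and neither needs to know the budget or the loss.

The cap has a simple motivation. An accurate sample from an unlikely alternative can be worth about $p_j\log(1/p_j)$ nats. Yet even learning $\theta_j$ exactly improves the PCS by at most a multiple of $p_j$. The cap removes the logarithmic premium.

Our first result says that when $h$ is small, the best alternative is nearly independent of whatever $N$ adaptive samples reveal.

**Proposition 3.1.** *Start from any state, and run any policy that takes at most $N$ samples. Let $N_j$ count its samples from $j$, and let $D$ be its complete record. On an extension of the probability space there is a random variable $J'$, independent of $D$ and distributed as $J^*$, such that*
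$$\mathbb P(J'\ne J^*)\le4\sum_j\sqrt{G_jh_j\,\mathbb EN_j}\le6\sqrt{Nqh}.$$

**Corollary 3.2.** *At any state, put $x=\min\{1,6\sqrt{Nqh}\}$. No policy with $N$ samples lowers the expected Bayes risk of any loss by more than $x$, or the expected entropy of $J^*$ by more than $x\log(eJ/x)$.*

It remains to show that the greedy policies make $h$ small quickly. Let
$$T_r=\min\{n\ge0:h^n<r\}.$$
Before $T_r$, each step gains at least $r$ nats in expectation, so $\mathbb ET_r\le(\log J)/r$. The next result removes the factor $\log J$ for CIG. Put
$$\Lambda=1\ \text{ for CIG},\qquad \Lambda=1+\bar\rho\log J\ \text{ for IG}.$$

**Proposition 3.3.** *Start CIG or IG from any state with $\max_j\rho_j\le\bar\rho$ and error probability $q$. For every $r\in(0,1]$,*
$$\mathbb P\Big(T_r>\frac{C\Lambda\,q\log^4(e/q)}r\Big)\le\frac12.$$
*Consequently, $\mathbb ET_r\le C_1\Lambda/r$ for all $r>0$, with an absolute constant $C_1$.*

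### 3.2. Near-Optimality at Every Budget

The following is the main result.

**Theorem 3.4.** *There is an absolute constant $C$ with the following property. Take any $J\ge2$, any independent normal prior, any sampling variances, any $N\ge1$, and any $\varepsilon,\delta\in(0,1)$.*

*(a) If $n\ge CN/\varepsilon^2$, then for every loss,*
$$R^{\rm CIG}(n)\le R^*(N)+\varepsilon,$$
*and also*
$$H^{\rm CIG}(n)\le H^*(N)+\varepsilon\log(eJ/\varepsilon).$$

*(b) If $n\ge CN\varepsilon^{-2}\log^5(e/\delta)$, then*
$$\mathrm{PICS}^{\rm CIG}(n)\le(1+\varepsilon)\,\mathrm{PICS}^*(N)+\delta.$$

The optimal policy may be different for each budget and each loss. A single run of CIG competes with all of them. Part (b) covers high-confidence problems: taking $\delta=\varepsilon\,\mathrm{PICS}^*(N)$ gives a purely multiplicative bound, with a budget factor polylogarithmic in the reciprocal of the optimal error.

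**Theorem 3.5.** *Both parts of Theorem 3.4 hold for IG when $C$ is replaced by $C(1+\bar\rho\log J)$.*

Thus, at fixed accuracy, IG is always within a budget factor $O(\log J)$ of the Bayes-optimal policy. It is within a constant factor whenever $\sigma_j^2\ge v_j^0\log J$ for all $j$. This supports the recommendation of IG for noisy problems.

### 3.3. CIG Implementation

The proofs use only one property of CIG:
$$\min\{g_{a^n}^n,\,p_{a^n}^n\}\ge h^n. \tag{3}$$
By Proposition 2.1, the rule $a^n\in\arg\max_jh_j^n$ also satisfies (3), so Theorem 3.4 applies to it. This rule needs no nested simulation. With
$$\Psi_j(x)=\prod_{i\ne j}\Phi\Big(\frac{\mu_j+\sqrt{v_j}\,x-\mu_i}{\sqrt{v_i}}\Big),$$
the quantities in (1) are given by two one-dimensional integrals:
$$p_j=\int\Psi_j(x)\phi(x)\,dx,\qquad A_j=\int x\,\Psi_j(x)\phi(x)\,dx.$$

Exact maximization is unnecessary. If (3) holds with $\kappa h^n$ on the right for some $\kappa\in(0,1]$, the proof of Proposition 3.3 applies with $\kappa r$ in place of $r$. The budget factor then grows by $1/\kappa$.

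## 4. Sensitivity of IG to the Number of Alternatives

The factor in Theorem 3.5 cannot be improved, even with a common sampling variance.

**Theorem 4.1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\rho\in(0,1)$ and $\rho\log J\ge C_0$. Then there are a problem with $J$ alternatives, a common sampling variance and $\bar\rho=\rho$, and a budget $N$, such that*
$$\mathrm{PICS}^*(N)\le0.05,\qquad H^*(N)\le0.1\log J,$$
*while for every $n\le c_0(1+\rho\log J)N$,*
$$\mathrm{PICS}^{\rm IG}(n)\ge0.95,\qquad H^{\rm IG}(n)\ge0.9\log J.$$

The problem has a group of contenders, which almost certainly contains the best alternative, and a larger group of decoys. Each decoy is very unlikely to be best, but is measured accurately relative to its prior spread. The logarithmic premium draws IG to the decoys. On these problems the cap improves performance even for the entropy objective that defines IG.

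## 5. Conclusion

A one-step information criterion is enough to approximate Bayes-optimal R&S at every budget. At fixed accuracy, the capped rule needs a constant budget factor for any number of alternatives. The original IG needs a factor of order $1+\bar\rho\log J$ in the worst case.

The results have three limitations. The constants are large and have not been optimized, so the theorems describe scaling and do not predict performance for small $J$. The proofs require independent normal beliefs and known sampling variances. Finally, expected opportunity cost is not covered, because it depends on the sizes of the gaps as well as on $J^*$.

## Supplementary Material

We write $\theta_{-j}$ for the means other than $\theta_j$. We repeatedly use the fact that the entropy of an event of probability $u$ is at most $u\log(e/u)\le2\sqrt u$.

### S1. Proof of Proposition 2.1

The standardized sample from $j$ is $X=\sqrt{\rho_j}\,Z_j+\sqrt{1-\rho_j}\,W$, where $W$ is standard normal and independent of $\theta$.

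*Lower bound.* A law with mean $m$ has relative entropy at least $m^2/2$ from $\mathcal N(0,1)$. The conditional means of $X$ given $J^*=j$ and given $J^*\ne j$ are $\sqrt{\rho_j}A_j/p_j$ and $-\sqrt{\rho_j}A_j/(1-p_j)$. Hence
$$g_j\ge I(\mathbf 1\{J^*=j\};X)\ge\frac{\rho_jA_j^2}2\Big(\frac1{p_j}+\frac1{1-p_j}\Big)=\frac{\rho_jA_j^2}{2G_j}.$$

*Upper bound.* The channel $z\mapsto\sqrt\rho\,z+\sqrt{1-\rho}\,W$ multiplies relative entropy from $\mathcal N(0,1)$ by at most $\rho$. This is the entropy decay of the Ornstein–Uhlenbeck semigroup (Bakry et al. 2014, Chapter 5). Applying it to the law of $Z_j$ given each value of $J^*$ gives $g_j\le\rho_jI(J^*;\theta_j)$.

By independence of the means, $I(J^*;\theta_j)\le I(J^*;\theta_j\mid\theta_{-j})$. Given $\theta_{-j}$, the indicator $\mathbf 1\{J^*=j\}$ determines $J^*$. The last quantity is therefore at most $p_j\log(e/p_j)$. ∎

### S2. Proofs of Proposition 3.1 and Corollary 3.2

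**Step 1: sampling in blocks.** Put $n_j=\mathbb EN_j$ and $b_j=\max\{1,\lceil n_j\rceil\}$. Keep a buffer for each alternative. When the policy requests a sample from $j$ and that buffer is empty, fill it with a block of $b_j$ fresh samples. The policy reads its samples from the buffers, so the joint law of $(\theta,D)$ is unchanged.

The number of blocks drawn from $j$ is $B_j=\lceil N_j/b_j\rceil$. If $n_j\le1$, then $b_j=1$ and $\mathbb EB_j=n_j$. If $n_j>1$, then $\mathbb EB_j\le(n_j+b_j-1)/b_j\le2n_j/b_j$. In both cases,
$$\sqrt{b_j}\;\mathbb EB_j\le2\sqrt{n_j}. \tag{4}$$

**Step 2: the hybrids.** Let $\mathcal G_t$ be generated by the policy's random seed and the first $t$ blocks. It stays constant after the policy ends. At most $N$ blocks are drawn, so $D$ is $\mathcal G_N$-measurable. Whether block $t+1$ is drawn, and from which alternative, is $\mathcal G_t$-measurable.

Let $\tilde\mu_i^t$ and $\tilde v_i^t$ be the posterior means and variances given $\mathcal G_t$. Define
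$$Z_i^t=\frac{\theta_i-\tilde\mu_i^t}{\sqrt{\tilde v_i^t}},\qquad J^{(t)}=\arg\max_i\big(\mu_i+\sqrt{v_i}\,Z_i^t\big),$$
where $\mu_i,v_i$ belong to the starting state. Given $\mathcal G_t$, the vector $Z^t$ is standard normal. Thus $J^{(0)}=J^*$, while $J':=J^{(N)}$ has the law of $J^*$ and is independent of $D$.

**Step 3: the effect of one block.** Condition on $\mathcal G_t$, and suppose block $t+1$ is drawn from $j$. Only coordinate $j$ changes. The pair $(Z_j^t,Z_j^{t+1})$ is bivariate normal with standard marginals, and is independent of the other coordinates. Its correlation is $(\tilde v_j^{t+1}/\tilde v_j^t)^{1/2}=\cos\alpha$, where $\alpha\in[0,\pi/2]$ and
$$\sin^2\alpha=\frac{b_j\tilde v_j^t}{\sigma_j^2+b_j\tilde v_j^t}\le b_j\rho_j.$$

We have $J^{(t+1)}\ne J^{(t)}$ only if the two members of the pair lie on opposite sides of a threshold determined by the other coordinates. Those coordinates are standard normal given $\mathcal G_t$. The threshold therefore has the law that $z_j$ has *in the starting state*.

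By Plackett's (1954) identity, the derivative of a bivariate normal orthant probability with respect to the correlation is the density at the corner. So the pair lies on opposite sides of a fixed $z$ with probability
$$\frac1\pi\int_0^\alpha\exp\Big(-\frac{z^2}{1+\cos\beta}\Big)d\beta.$$
This is at most $(\alpha/\pi)e^{-z^2/2}\le\sqrt{\pi/2}\,\sin\alpha\;\phi(z)$. It is also at most its value at $\alpha=\pi/2$, which is $2\Phi(z)\Phi(-z)$.

Average over the threshold, using Jensen's inequality for the second bound. This gives
$$\mathbb P(J^{(t+1)}\ne J^{(t)}\mid\mathcal G_t)\le\min\Big\{\sqrt{\pi b_j\rho_j/2}\,A_j,\ 2G_j\Big\}\le2\sqrt{b_jG_jh_j}.$$

**Step 4: summation.** A union bound over the blocks, together with (4), gives the first inequality of the proposition. The second follows from the Cauchy–Schwarz inequality, since $\sum_jn_j\le N$, $\sum_jG_j=1-\sum_jp_j^2\le2q$, and $4\sqrt2<6$. ∎

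*Proof of Corollary 3.2.* For any decision rule $d(D)$, independence of $J'$ and $D$ gives
$$\mathbb EL(d(D),J^*)\ge\mathbb EL(d(D),J')-x\ge\min_d\sum_jp_jL(d,j)-x.$$
Since $I(J';D)=0$, Fano's inequality gives
$$I(J^*;D)\le I(J^*;D\mid J')\le H(J^*\mid J')\le x\log(eJ/x).\qquad∎$$

### S3. A Lemma for One Alternative

For $\rho\in(0,1)$ and $u>0$, define
$$\omega_\rho(u)=u\min\{1,\ \rho(1+\log^+(1/u))\}.$$
This function is nondecreasing in $\rho$ and in $u$. It is countably subadditive in $u$, because $\omega_\rho(u)/u$ is nonincreasing. For every $c>0$,
$$\omega_\rho(cu)\le c\,(1+\log^+(1/c))\,\omega_\rho(u). \tag{5}$$

**Lemma S.** *Sample one alternative repeatedly, starting from the belief $\theta\sim\mathcal N(\mu,v)$. Fix $m\in\mathbb R$. Let $u_n$ be the posterior probability that $\theta>m$ after $n$ samples, and let $\rho_n$ be the corresponding value of $\rho$. For every $r>0$,*
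$$\mathbb E\,\#\{n\ge0:\omega_{\rho_n}(u_n)\ge r\}\le\frac{Cu_0}r.$$

*Proof.* We may assume that $\omega_0:=\omega_{\rho_0}(u_0)\ge r$. The general case follows by restarting at the first counted epoch and applying optional stopping to the martingale $u_n$.

Put $a=\sigma^2/v$. Since $\omega_{\rho_n}(u_n)\le\rho_n=1/(1+a+n)$, only epochs with $n+1\le1/r$ can be counted. This proves the lemma when $u_0\ge\Phi(-2)$.

Now let $u_0=\Phi(-z)$ with $z>2$. The Mills ratio bounds give $\eta:=\phi(z)/\Phi(-z)\in[z,5z/4]$, and hence $\log(e/u_0)\le2z^2$. Log-concavity of $\Phi$ gives
$$\Phi(-x)\le u_0e^{-\eta(x-z)}\qquad\text{for all }x\in\mathbb R. \tag{6}$$
With $t=n/(n+a)$, we can write
$$u_n=\Phi(-\zeta_t),\qquad \zeta_t=\frac{z-\sqrt t\,X}{\sqrt{1-t}},\qquad X\sim\mathcal N(0,1).$$

*Early epochs, $n<az^2$.* For $t\le1/4$, inequality (6) yields
$$\mathbb E\sqrt{\frac{\Phi(-\zeta_t)}{u_0}}\le\exp\Big(-\frac{\eta z}2\big((1-t)^{-1/2}-1\big)+\frac{\eta^2t}{8(1-t)}\Big)\le\exp\Big(-\frac{\eta zt}4+\frac{5\eta zt}{24}\Big)\le e^{-z^2t/24}.$$
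The left side is nonincreasing in $t\in[0,1)$ by Jensen's inequality, because a smaller $t$ corresponds to a noisier observation of $\theta$. It is therefore at most $e^{-z^2t/96}$ for every $t$.

Suppose epoch $n$ is counted. We claim that $\sqrt{u_n/u_0}\ge r/(2\omega_0)$. If $u_n\ge u_0$, this follows from $\omega_0\ge r$. Otherwise (5) gives $r\le\omega_{\rho_0}(u_n)\le2\sqrt{u_n/u_0}\,\omega_0$.

Use Markov's inequality and $t\ge\frac12\min\{n/a,1\}$. The expected number of counted early epochs is at most
$$\frac{2\omega_0}r\Big(1+\sum_{n\ge1}e^{-z^2n/(192a)}+az^2e^{-z^2/192}\Big)\le\frac{2\omega_0}r\Big(1+\frac{Ca}{z^2}\Big).$$
This is at most $Cu_0/r$, since $\omega_0\le u_0\min\{1,2z^2/(1+a)\}$.

*Late epochs, $n\ge az^2$.* Here $1-t\le z^{-2}$. We have $\Phi(-x)^{1/4}\le C\Phi(-x/3)$ for all real $x$. Hence, using (6) in the last step,
$$\mathbb Eu_n^{1/4}\le C\,\mathbb E\Phi(-\zeta_t/3)=C\,\Phi\Big(\frac{-z}{\sqrt{1+8(1-t)}}\Big)\le C\,\Phi\Big(-z+\frac4z\Big)\le Ce^5u_0.$$
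A counted epoch satisfies $2\sqrt{u_n}/(n+1)\ge r$. By Markov's inequality, the expected number of counted late epochs is at most
$$\sum_{n+1\le1/r}\sqrt{\frac2{(n+1)r}}\;Cu_0\le\frac{Cu_0}r.\qquad∎$$

### S4. Proof of Proposition 3.3

Put $\ell=\log(e/q)\ge1$, and let $i_0$ be an alternative with the largest $p_j$ in the starting state. Every epoch $n<T_r$ satisfies $g_{a^n}^n\ge r$. For CIG it also satisfies $p_{a^n}^n\ge r$. We count these epochs.

**Step 1: samples from $i_0$.** Consider the conditional entropy of $J^*$ given $\theta_{-i_0}$, computed under $\mathbb P^n$. This process is a nonnegative supermartingale. It starts at a value no larger than the entropy of the event $\{J^*\ne i_0\}$, which is at most $q\ell$.

Its expected decrease at epoch $n$ is $I(J^*;y^{n+1}\mid\theta_{-i_0})$ under $\mathbb P^n$. When $a^n=i_0$, the sample is independent of $\theta_{-i_0}$, so this decrease is at least $g_{i_0}^n$. Therefore
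$$\mathbb E\,\#\{n<T_r:a^n=i_0\}\le q\ell/r. \tag{7}$$

**Step 2: reduction to $\omega$.** We claim that all but at most $2q/r$ of the epochs $n<T_r$ satisfy
$$\omega_{\rho_j^n}(p_j^n)\ge r':=\frac r{7\Lambda\ell},\qquad\text{where }j=a^n. \tag{8}$$
For CIG this holds at every such epoch, because Proposition 2.1 gives $\min\{g_j,p_j\}\le\omega_{\rho_j}(p_j)$.

For IG, Proposition 2.1 gives $r\le\rho_j^np_j^n\log(e/p_j^n)\le2\sqrt{p_j^n}$. Hence $\log(e/p_j^n)\le3\log(e/r)$, and
$$\omega_{\rho_j^n}(p_j^n)\ge\frac r{1+3\rho_j^n\log(e/r)}.$$

- If $r\ge(q/J)^2$, the denominator is at most $1+6\ell+6\bar\rho\log J\le7\Lambda\ell$.
- If $r<(q/J)^2$, set aside the first $\lfloor\log(e/r)\rfloor$ samples of each alternative. These number at most $2J/\sqrt r\le2q/r$. At every other epoch $\rho_j^n\le1/\log(e/r)$, so the denominator is at most 4.

This proves the claim.

**Step 3: reduction to fixed thresholds.** Let $F^n$ be the distribution function of $\max_i\theta_i$ under $\mathbb P^n$. Put $m_0=\infty$, and for $k\ge1$ define
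$$F^0(m_k)=e^{-k},\qquad u_{jk}^n=\mathbb P^n(\theta_j>m_k),\qquad \alpha_k=\frac\ell{(\ell+k)^2}.$$
Then $\sum_k\alpha_k\le1$.

Factor $F^n=F_j^nF_{-j}^n$ into the distribution functions of $\theta_j$ and of the largest other mean. Both factors are increasing, so Chebyshev's association inequality gives
$$\mathbb E^nF^n(\theta_j)\ge\mathbb E^nF_j^n(\theta_j)\cdot\mathbb E^nF_{-j}^n(\theta_j)=\tfrac12p_j^n.$$
The intervals $(m_k,m_{k-1}]$ cover the real line. It follows that
$$p_j^n\le2\sum_{k\ge1}F^n(m_{k-1})\,u_{jk}^n.$$

The process $W_n=\sum_k\alpha_ke^{k-1}F^n(m_{k-1})$ is a nonnegative martingale with $W_0\le1$. The event $\mathcal E=\{\sup_nW_n\le4\}$ thus has probability at least $3/4$. On $\mathcal E$,
$$p_j^n\le\sum_kc_ku_{jk}^n,\qquad c_k=8e^{1-k}/\alpha_k.$$
Since $1+\log^+(1/c_k)\le k$, subadditivity and (5) give
$$\omega_{\rho_j^n}(p_j^n)\le\sum_kk\,c_k\,\omega_{\rho_j^n}(u_{jk}^n).$$
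So on $\mathcal E$, inequality (8) implies that for some $k\ge1$,
$$\omega_{\rho_j^n}(u_{jk}^n)\ge r_k:=\frac{\alpha_kr'}{kc_k}. \tag{9}$$

**Step 4: counting.** Draw the entire sequence of samples of each alternative in advance. The pair $(\rho_j^n,u_{jk}^n)$ depends only on the samples already read from $j$. Distinct epochs at which $j$ is sampled correspond to distinct numbers of samples read from $j$.

By Lemma S, the expected number of epochs with $a^n=j$ at which (9) holds for a given $k$ is therefore at most $Cu_{jk}^0/r_k$. Summing over $j\ne i_0$ and over $k$ gives at most
$$\frac C{r'}\sum_{k\ge1}\frac{k\beta_k}{\alpha_k^2},\qquad\text{where }\beta_k=e^{-k}\sum_{j\ne i_0}u_{jk}^0. \tag{10}$$

We bound $\beta_k$ in two ways. First, $\sum_ju_{jk}^0\le-\sum_j\log(1-u_{jk}^0)=k$, so $\beta_k\le ke^{-k}$. Second,
$$\sum_k\beta_k=\sum_{j\ne i_0}\mathbb E\sum_ke^{-k}\mathbf 1\{F^0(\theta_j)>e^{-k}\}\le2\sum_{j\ne i_0}\mathbb EF^0(\theta_j)\le2\sum_{j\ne i_0}p_j^0=2q.$$

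For $k\le2\ell$ we have $k/\alpha_k^2\le162\,\ell^3$, so these terms contribute at most $Cq\ell^3$ to the sum in (10). The other terms contribute at most $C\sum_{k>2\ell}k^6e^{-k}\le Ce^{-\ell}\le Cq$. Hence (10) is at most $C\Lambda q\ell^4/r$.

Combine this with (7) and Step 2. On $\mathcal E$, the time $T_r$ is bounded by a nonnegative variable with mean at most $C\Lambda q\ell^4/r$. Markov's inequality and $\mathbb P(\mathcal E^c)\le1/4$ prove the first assertion.

The quantity $q\log^4(e/q)$ is bounded, and the $\rho_j$ never increase. The first assertion can therefore be applied repeatedly over blocks of $\lceil C\Lambda/r\rceil$ epochs, which gives $\mathbb ET_r\le C_1\Lambda/r$ for $r\le1$. For $r>1$ we have $T_r=0$. ∎

### S5. Proofs of Theorems 3.4 and 3.5

Let $\pi$ be CIG or IG, with its value of $\Lambda$.

**The comparison.** Let $U(p)$ denote either the Bayes risk of a loss or the entropy of $p$. In both cases $U$ is concave. Let $\tau\le n$ be a stopping time for $\pi$. Since the posterior probabilities form a martingale,
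$$\mathbb EU(p^n)\le\mathbb EU(p^\tau). \tag{11}$$

Fix any competing policy $\pi'$ with budget $N$. At time $\tau$, run $\pi'$ from its beginning on the same $\theta$, with fresh samples and without showing it the data of $\pi$. Call its record $D$. The pair $(\theta,D)$ has the same law as in an ordinary run of $\pi'$.

Let $\tilde p$ be the posterior of $J^*$ given $\mathcal F^\tau$ and $D$, and put $\tilde U=\mathbb E[U(\tilde p)\mid\mathcal F^\tau]$. Jensen's inequality gives
$$\mathbb E\tilde U\le\mathbb E^{\pi'}U(p^N). \tag{12}$$
Given $\mathcal F^\tau$, the competitor is a policy with $N$ samples started from the state at $\tau$. With $x_\tau=\min\{1,6\sqrt{Nq^\tau h^\tau}\}$, Corollary 3.2 gives
$$U(p^\tau)-\tilde U\le\begin{cases}x_\tau&\text{for a loss},\\ x_\tau\log(eJ/x_\tau)&\text{for the entropy}.\end{cases} \tag{13}$$
It remains to choose $\tau$.

**Part (a).** Divide the run of $\pi$ into stages $i=1,2,\dots$. Stage $i$ lasts at most $\lfloor n2^{-i}\rfloor$ steps, and it succeeds as soon as
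$$h<r_i:=2^{i+2}C_1\Lambda/n.$$
Let $\tau$ be the time of the first success. A stage with $r_i>1/4$ succeeds immediately, so $\tau$ is well defined and $\tau\le n$.

By Proposition 3.3 and Markov's inequality, each stage fails with conditional probability at most $1/4$. Therefore
$$\mathbb Eh^\tau\le\sum_{i\ge1}4^{1-i}r_i=\frac{16C_1\Lambda}n,\qquad \mathbb Ex_\tau\le24\sqrt{\frac{C_1\Lambda N}n}.$$
The last quantity is at most $\varepsilon$ when $n\ge576\,C_1\Lambda N/\varepsilon^2$.

Now combine (11)–(13) and take the infimum over $\pi'$. For the entropy, use also that $x\log(eJ/x)$ is increasing and concave on $[0,1]$.

**Part (b).** Take the zero-one loss, so that $U(p^t)=q^t$. Put $\eta=\varepsilon^2/(144N)$ and
$$\tau_0=\min\{t:h^t\le\eta q^t\ \text{ or }\ q^t\le\delta/2\},\qquad \tau=\min\{\tau_0,n\}.$$
If $h^\tau\le\eta q^\tau$, then $x_\tau\le\varepsilon q^\tau/2$, and (13) gives $q^\tau\le(1+\varepsilon)\tilde U$. So in all cases
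$$q^\tau\le(1+\varepsilon)\tilde U+\delta/2+\mathbf 1\{\tau_0>n\}.$$
By (11) and (12), it suffices to show that $\mathbb P(\tau_0>n)\le\delta/2$.

Let $m=\lceil4C\Lambda\eta^{-1}\log^4(2e/\delta)\rceil$, with $C$ from Proposition 3.3. Set $t_0=0$. Let $t_{k+1}$ be the earlier of $t_k+m$ and the first time from $t_k$ onward at which $h<\eta q^{t_k}/4$. Define
$$V_k=\sqrt{q^{t_k}}\;\mathbf 1\{\tau_0>t_k\}.$$

Condition on the history at $t_k$, suppose $V_k>0$, and put $Y=V_{k+1}/V_k$. Since $q^t$ is a supermartingale, $\mathbb EY^2\le1$.

Since $q^{t_k}>\delta/2$, Proposition 3.3 shows that $h^{t_{k+1}}<\eta q^{t_k}/4$ with probability at least $1/2$. On that event, either $q^{t_{k+1}}\le q^{t_k}/4$ or $\tau_0\le t_{k+1}$. In both cases $Y\le1/2$. Hence
$$\mathbb EY=\tfrac12\big(1+\mathbb EY^2-\mathbb E(1-Y)^2\big)\le\tfrac{15}{16}.$$

It follows that $\mathbb EV_k\le(15/16)^k$. If $\tau_0>km$, then $\tau_0>t_k$ and $V_k>\sqrt{\delta/2}$. Thus
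$$\mathbb P(\tau_0>km)\le(15/16)^k\sqrt{2/\delta}.$$
This is at most $\delta/2$ for some $k\le C\log(e/\delta)$. For that $k$ we have $km\le C\Lambda N\varepsilon^{-2}\log^5(e/\delta)$, as required. ∎

### S6. Proof of Theorem 4.1

**The problem.** Put
$$\kappa=0.01,\qquad \sigma^2=\log J,\qquad K=\Big\lceil\frac{5J}{\kappa^2\rho\log J}\Big\rceil.$$
Taking $C_0$ large makes $J$ as large as we need and ensures $J/\log J\le K\le J/2$. All asymptotic statements below are uniform in $\rho$. Define $t$ and $d$ by
$$\Phi(t)^K=\kappa,\qquad \Phi(-d)=\kappa/J.$$
Both $t$ and $d$ are asymptotic to $\sqrt{2\log J}$.

There are $K$ *contenders* with prior $\mathcal N(0,1)$. There are $J-K$ *decoys* with prior $\mathcal N(t-d\sqrt v,\,v)$, where $v=\rho\sigma^2/(1-\rho)\ge1$. Every sampling variance is $\sigma^2$. Decoys have $\rho_j^0=\rho$ and contenders have $\rho_j^0=1/(1+\log J)\le\rho$, so $\bar\rho=\rho$.

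Let $\mathcal B$ be the event that some decoy exceeds $t$. Then $\mathbb P(\mathcal B)\le\kappa$. With probability at least $1-2\kappa$, the best alternative is a contender whose mean exceeds $t$.

**IG ignores the contenders.** By the maximal inequality, with probability at least $1-2\kappa$ we have $\mathbb P^n(\mathcal B)\le1/2$ for all $n$. Work on this event. Suppose that $n<J/2$ and that no contender has yet been sampled.

The contenders are exchangeable under $\mathbb P^n$, so each has $p_i\le1/K$. Proposition 2.1 gives
$$g_i\le\frac{\log(eK)}{K(1+\log J)}\le\frac1K\le\frac{\kappa^2\rho\log J}{5J}. \tag{14}$$

Some decoy $j$ is still unsampled. It is best whenever it exceeds $t$ and all other means are below $t$. Hence $p_j\ge\kappa^2/(2J)$.

Moreover, $z_j\ge d-1$ unless all contenders are below $t-1$. We have $\Phi(1-t)\ge e^{t-1/2}\Phi(-t)$ and $K\Phi(-t)\ge1-\kappa$. For large $J$, the exceptional event therefore has probability at most
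$$\exp(-K\Phi(1-t))\le\exp(-e^{t-1})\le p_j/4.$$
Using $\phi(z)\ge z\Phi(-z)$, we obtain $A_j\ge\frac34(d-1)p_j\ge\sqrt{\log J}\,p_j$ for large $J$. Proposition 2.1 then gives
$$g_j\ge\frac{\rho A_j^2}{2p_j}\ge\frac{\kappa^2\rho\log J}{4J}.$$
This exceeds (14), so IG samples a decoy.

By induction, for any $n\le J/2$, IG takes no contender sample among its first $n$ samples with probability at least $1-2\kappa$. On that event every contender has $p_i^n\le1/K$. Consequently,
$$1-\mathrm{PICS}^{\rm IG}(n)\le4\kappa+1/K\le0.05,\qquad H^{\rm IG}(n)\ge(1-4\kappa)\log K\ge0.9\log J.$$

**A competitor that uses $O(K)$ samples.** Let $m=\lfloor J^{1/32}\rfloor$. Process the contenders one at a time. For each, track the partial sums $S_i=\sum_{l\le i}(y_l-\sigma/2)$ of its samples. Discard the contender as soon as $S_i<-5\sigma$, and otherwise stop after $m$ samples. Select the surviving contender with the largest sample mean, or any alternative if none survives.

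If $\theta_j\le\sigma/4$, the chance of surviving $i$ samples is at most $\Phi(5/\sqrt i-\sqrt i/4)$, which is summable in $i$. Also $\mathbb P(\theta_j>\sigma/4)\le J^{-1/32}\le1/m$. The expected total number of samples is therefore at most $C_2K$, for an absolute constant $C_2$. Truncating the policy at $N=\lceil100C_2K\rceil$ affects it with probability at most $0.01$.

If $\theta_j\ge\sigma$, then $e^{-S_i/\sigma}$ is a supermartingale given $\theta$. Such a contender is discarded with probability at most $e^{-5}$. This applies to every contender with mean above $t$, since $t\ge\sigma$ for large $J$.

Draw $m$ samples for every contender in advance. By a union bound, with probability tending to one, all $K$ sample means are within $2\log J/\sqrt m$ of the true means. The gap between the two largest of $K$ standard normals, multiplied by $\sqrt{2\log K}$, converges in law to a standard exponential (Leadbetter et al. 1983). This gap thus exceeds $4\log J/\sqrt m$ with probability tending to one. On these two events, the best contender is selected whenever it survives.

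Altogether,
$$\mathrm{PICS}^*(N)\le2\kappa+0.01+e^{-5}+o(1)\le0.05.$$
Fano's inequality gives $H^*(N)\le\log2+0.05\log J\le0.1\log J$.

Finally, $N\le CJ/(\rho\log J)$. Hence $c_0(1+\rho\log J)N\le J/2$ for a sufficiently small absolute constant $c_0$, and the bounds for IG hold throughout the stated range of $n$. ∎
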